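\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\PQD}{\mathrm{PQD}}
\newcommand{\NQD}{\mathrm{NQD}}

\title{Short proofs of the exact regions between\\
Chatterjee's \(\xi\) and Blomqvist's \(\beta\)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orenday Lares and Rockel showed that the pairs \((\xi,\beta)\) of bivariate copulas fill the set \(\{(x,y)\in[0,1]\times[-1,1]:|y|^3\le2x\}\), and that only their tent copulas lie on the cubic boundary.
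We derive the inequality and its equality case from one identity, which expresses \(\xi-|\beta|^3/2\) as a squared distance to the tent copula plus the mean of a nonnegative random variable.
No minimization problem has to be solved.
We also give a short proof of their second theorem, whose core is the sharp bound \(\xi\le1-\frac34(1-\beta)^2\) for stochastically increasing copulas.
The bound and its extremal copulas come from comparing the parabola \(x(1-x)\) with two of its chords.
For the bound alone, concavity of the median section \(C(\cdot,\frac12)\) suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two dependence coefficients of the same distribution constrain each other, and the set of their joint values, called their exact region, records all such constraints.
Examples are the regions of Kendall's \(\tau\) and Spearman's \(\rho\) \cite{SPT}, and of Blomqvist's \(\beta\) and Spearman's footrule \cite{KKMO}.

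Chatterjee's \(\xi\) \cite{Cha,DSS} measures how well one variable can be predicted from another.
Its relations to \(\rho\) and to the footrule are studied in \cite{AR,Roc}.
Blomqvist's \(\beta\) \cite{Blo} is the correlation between the signs of the two variables, each centered at its median.
Orenday Lares and Rockel \cite{OR} found the exact region of \(\xi\) and \(\beta\), for all copulas and for stochastically increasing ones.
The purpose of this note is to simplify both proofs.

For a bivariate copula \(C\), the two coefficients are
\begin{equation}\label{eq:def}
\xi(C)=6\int_0^1\!\!\int_0^1\bigl(\partial_1C(u,v)\bigr)^2\de u\de v-2,
\qquad
\beta(C)=4C\bigl(\tfrac12,\tfrac12\bigr)-1.
\end{equation}
Let \(\RR\) be the set of all pairs \((\xi(C),\beta(C))\).
Superscripts restrict \(C\) to the classes defined in Section~\ref{sec:prelim}: stochastically increasing (\(\SI\)) or decreasing (\(\SD\)), radially symmetric (\(\RS\)), and positively or negatively quadrant dependent (\(\PQD\), \(\NQD\)).

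\begin{theorem}[{\cite[Thm.~1.1]{OR}}]\label{thm:main}
The region of all bivariate copulas is
\[
\RR=\bigl\{(x,y)\in[0,1]\times[-1,1]:|y|^3\le2x\bigr\}.
\]
For each \(b\in[-1,1]\), the tent copula \(L_b\) in~\eqref{eq:L} is the only copula at the point \((|b|^3/2,b)\), and the deterministic copula \(D_b\) of Proposition~\ref{prop:D} lies at \((1,b)\).
\end{theorem}

The proof in \cite{OR} is variational.
It applies Jensen's inequality on both halves of the \(u\)-axis, shows that the resulting profile is \(1\)-Lipschitz, and minimizes the \(L^2\)-norm of such profiles.
Uniqueness then takes a second pass, which recovers the modulus of the profile, its sign, and finally the copula.
Siburg uses the same method to strengthen the inequality \cite[Thm.~2.6]{Sib2}.
In \cite[Thm.~5.1]{Sib1} he extends the inequality to arbitrary values of the rearranged copula.
We have not examined the proof of that extension, and our comparisons refer to the method of \cite{OR}.

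We replace the variational argument and the second pass by a formula.
Let \((U,V)\) have distribution function \(C\), let \(b=\beta(C)\), and let \(g_b\) be the tent function~\eqref{eq:g}.
Then
\begin{equation}\label{eq:identity}
\xi(C)-\frac{|b|^3}2
=6\int_0^1\!\!\int_0^1(\partial_1C-\partial_1L_b)^2\de u\de v
+6\,\E\bigl[(1-S)\,g_b(V)^2\bigr],
\end{equation}
where \(S\coloneqq\sgn\bigl(b(U-\frac12)(V-\frac12)\bigr)\le1\).
The inequality and the uniqueness of \(L_b\) can both be read off the right-hand side.
To prove~\eqref{eq:identity}, one expands the square and integrates the tent.

\begin{theorem}[{\cite[Thm.~1.2]{OR}}]\label{thm:si}
The stochastically increasing copulas have the region
\[
\RR^{\SI}=\RR^{\SI,\RS}
=\bigl\{(x,y)\in[0,1]^2:\tfrac12y^3\le x\le1-\tfrac34(1-y)^2\bigr\}.
\]
For each \(b\in[0,1]\), the two-branch copula \(R_b\) in~\eqref{eq:R} is the only \(\SI\) copula at the point \((1-\frac34(1-b)^2,b)\).
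Moreover, \(\RR^{\SD}=\RR^{\SD,\RS}=\{(x,-y):(x,y)\in\RR^{\SI}\}\).
\end{theorem}

The original proof of Theorem~\ref{thm:main} is already short, and the larger saving concerns Theorem~\ref{thm:si}.
For its upper bound, \cite{OR} constructs the largest copula with a given median section, proves a comparison result for \(\xi\), and then establishes a sharp inequality for the functional \(\int w(1-w'^2)\) on a class of convex functions.
We need none of these three steps.
Instead we integrate the elementary inequality \(x(1-x)\ge\min\{(1-t)x,\,t(1-x)\}\) for one fixed \(t\), which cancels when the levels \(v\) and \(1-v\) are added.

Several ingredients are borrowed.
The families \(L_b\), \(D_b\), and \(R_b\) are those of \cite{OR}, and filling a region by mixtures follows \cite{OR,Roc}.
We verify everything we need about them.
Viewing \(\xi\) as a squared Hilbert norm goes back to \cite{SS,DSS}, and expanding a square around a candidate is the usual way to verify a nearest point.
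The chord inequality is classical.
It is applied to \(\xi\) in \cite[proof of Cor.~3.2]{Sib1}, with the moving breakpoint \(t=v\), to compare \(\xi\) with its \(L^1\) analogue.
Three-valued derivatives like those in our equality case also occur in \cite[Prop.~2.2]{Roc}.
What we add is the identity~\eqref{eq:identity} and the use of a single breakpoint taken from the median section.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:tent} treats the tent copulas.
Theorems~\ref{thm:main} and~\ref{thm:si} are proved in Sections~\ref{sec:all} and~\ref{sec:si}, and Section~\ref{sec:end} has some closing comments.

\section{Preliminaries}\label{sec:prelim}

We write \((U,V)\sim C\) if \(U\) and \(V\) are uniform on \([0,1]\) with joint distribution function \(C\).
Such functions \(C\), the copulas, are characterized by being grounded and \(2\)-increasing with uniform margins, and they are \(1\)-Lipschitz in each variable \cite[Ch.~2]{Nel}.
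Let \(\Pi(u,v)\coloneqq uv\) and \(\sgn(0)\coloneqq0\).
The scalar product and norm of \(L^2[0,1]\) are denoted by \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|\).

\emph{Slices.}
We call \(h_v\coloneqq\partial_1C(\cdot,v)\) the slice of \(C\) at level \(v\).
Then \(C(u,v)=\int_0^uh_v\), and, with relations between slices understood almost everywhere,
\begin{equation}\label{eq:slices}
0=h_0\le h_v\le h_{v'}\le h_1=1\quad(v\le v'),
\qquad
\int_0^1h_v\de u=v.
\end{equation}
These conditions restate the copula axioms, so any family of measurable functions satisfying them is the family of slices of a copula (compare \cite[Lem.~1]{AR}).
By continuity, two copulas coincide if their slices agree at almost every level.

\emph{The two coefficients.}
Put \(d(v)\coloneqq\int_0^1h_v(1-h_v)\de u\ge0\).
Since \(\|h_v\|^2=v^2+\|h_v-v\|^2=v-d(v)\), definition~\eqref{eq:def} becomes
\begin{equation}\label{eq:xi}
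\xi(C)=6\int_0^1\|h_v-v\|^2\de v=1-6\int_0^1d(v)\de v.
\end{equation}
With \(\sigma(u)\coloneqq\sgn(\frac12-u)\) and \((U,V)\sim C\), we also have \(\beta(C)=\E[\sigma(U)\sigma(V)]\).
In particular, \(0\le\xi\le1\) and \(|\beta|\le1\).

\emph{Subclasses.}
A copula is \(\SI\) if all sections \(C(\cdot,v)\) are concave, so that its slices can be taken nonincreasing.
It is \(\SD\) if all these sections are convex.
It is \(\PQD\) if \(C\ge\Pi\), \(\NQD\) if \(C\le\Pi\), and \(\RS\) if \(C-\Pi\) is invariant under \((u,v)\mapsto(1-u,1-v)\).
Mixtures preserve each of these properties.
The \emph{reflection} \(u-C(u,1-v)\) of \(C\) is the copula with slices \(1-h_{1-v}\).
Reflection preserves \(\xi\) and radial symmetry, changes the sign of \(\beta\), and exchanges \(\SI\) with \(\SD\) and \(\PQD\) with \(\NQD\).

\begin{lemma}[Mixtures]\label{lem:mix}
If two copulas lie at the points \((x_0,b)\) and \((x_1,b)\), then their mixtures cover the segment joining these points.
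\end{lemma}

\begin{proof}
By~\eqref{eq:def}, \(\beta\) is constant along the mixtures, and \(\xi\) is a polynomial in the mixing weight, hence continuous.
\end{proof}

\section{Tent copulas}\label{sec:tent}

For \(b\in[-1,1]\), define as in \cite{OR}
\begin{align}
g_b(v)&\coloneqq\sgn(b)\bigl(\tfrac12|b|-|v-\tfrac12|\bigr)_+,\label{eq:g}\\
L_b(u,v)&\coloneqq uv+\min\{u,1-u\}\,g_b(v).\label{eq:L}
\end{align}
The slopes of \(g_b\) lie in \(\{-1,0,1\}\) and \(g_b(0)=g_b(1)=0\), so both maps \(v\mapsto v\pm g_b(v)\) are nondecreasing from \(0\) to \(1\).
We need two integrals:
\begin{equation}\label{eq:integrals}
6\int_0^1g_b^2\de v=\frac{|b|^3}2,
\qquad
2\int_y^{1/2}g_b\de v=\sgn(b)\,\sigma(y)\Bigl(\frac{b^2}4-g_b(y)^2\Bigr)
\quad(0\le y\le1).
\end{equation}
The first is \(12\int_0^{|b|/2}s^2\de s\).
The second holds because \(2g_b=\sgn(b)\,\sigma\,(g_b^2)'\) on either side of \(\frac12\).

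\begin{proposition}\label{prop:L}
For \(b\in[-1,1]\), \(L_b\) is a radially symmetric copula with slices \(v+g_b(v)\sigma\), and it lies at \((|b|^3/2,b)\).
It is \(\SI\) and \(\PQD\) if \(b\ge0\).
\end{proposition}

\begin{proof}
The functions \(v+g_b(v)\sigma\) satisfy~\eqref{eq:slices} and integrate to~\eqref{eq:L}.
We have \(L_b(\frac12,\frac12)=(1+b)/4\), and \(\xi(L_b)=6\int_0^1g_b^2\de v\) by~\eqref{eq:xi}.
The other claims hold because \(\min\{u,1-u\}\) is concave and nonnegative, and both this function and \(g_b\) are symmetric about \(\frac12\).
\end{proof}

\section{The region for all copulas}\label{sec:all}

We first prove the identity, which settles the left boundary, and then turn to the right boundary.

\begin{proposition}[Remainder formula]\label{prop:identity}
Identity~\eqref{eq:identity} holds for every copula \(C\), with \(b=\beta(C)\).
\end{proposition}

\begin{proof}
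Expand the square, using \(\langle\sigma,1\rangle=0\), \(\|\sigma\|=1\), \eqref{eq:xi}, and~\eqref{eq:integrals}:
\begin{equation}\label{eq:expand}
6\int_0^1\|h_v-v-g_b(v)\sigma\|^2\de v
=\xi(C)+\frac{|b|^3}2-12\int_0^1g_b(v)\langle\sigma,h_v\rangle\de v.
\end{equation}
Here \(\langle\sigma,h_v\rangle=2C(\frac12,v)-v=\E[\sigma(U)\1_{\{V\le v\}}]\), so the last integral equals \(\E[\sigma(U)\int_V^1g_b\de v]\).
As \(\E\sigma(U)=0\), the upper limit \(1\) may be replaced by \(\frac12\).
Since \(S=\sgn(b)\sigma(U)\sigma(V)\), the second formula in~\eqref{eq:integrals} gives
\[
12\int_0^1g_b(v)\langle\sigma,h_v\rangle\de v
=6\,\E\Bigl[S\Bigl(\frac{b^2}4-g_b(V)^2\Bigr)\Bigr]
=|b|^3+6\,\E\bigl[(1-S)g_b(V)^2\bigr],
\]
where we used \(\E S=|b|\) and \(6\,\E[g_b(V)^2]=|b|^3/2\).
Insert this into~\eqref{eq:expand}.
\end{proof}

\begin{proposition}[Deterministic copulas]\label{prop:D}
Let \(b\in[-1,1]\) and \(a\coloneqq(1+b)/4\).
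Let \(T_b\) exchange the intervals \((a,\frac12]\) and \((\frac12,1-a]\) by translation and fix the rest of \([0,1]\).
For uniform \(U\), the distribution function \(D_b\) of \((U,T_b(U))\) is a copula, and it lies at \((1,b)\).
\end{proposition}

\begin{proof}
The variable \(T_b(U)\) is uniform.
The slices \(\1_{\{T_b\le v\}}\) have \(d(v)=0\), so \(\xi(D_b)=1\) by~\eqref{eq:xi}.
Both \(u\) and \(T_b(u)\) are at most \(\frac12\) exactly when \(u\le a\), so \(\beta(D_b)=4a-1=b\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both terms on the right of~\eqref{eq:identity} are nonnegative, and the first vanishes only for \(C=L_b\).
Hence \(\xi(C)\ge|b|^3/2\), strictly unless \(C=L_b\).
For every \(b\in[-1,1]\), the copulas \(L_b\) and \(D_b\) lie at the ends of the segment \([|b|^3/2,1]\times\{b\}\), and Lemma~\ref{lem:mix} supplies the points between them.
\end{proof}

The accompanying corollary of \cite{OR} also has a brief proof.

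\begin{corollary}[{\cite[Cor.~4.3]{OR}}]
We have \(\RR^{\RS}=\RR\), as well as
\[
\RR^{\PQD}=\RR^{\PQD,\RS}=\RR\cap\{y\ge0\},
\qquad
\RR^{\NQD}=\RR^{\NQD,\RS}=\RR\cap\{y\le0\}.
\]
\end{corollary}

\begin{proof}
The copula \(D_b\) is \(\RS\), since \(T_b(1-u)=1-T_b(u)\) almost everywhere.
To see that it is \(\PQD\) for \(b\ge0\), we may therefore assume \(u+v\le1\).
If \(\min\{u,v\}\le a\), then \(D_b(u,v)=\min\{u,v\}\ge uv\).
Otherwise \(D_b(u,v)\ge D_b(a,a)=a\ge\frac14\ge uv\).
Thus the mixtures of \(L_b\) and \(D_b\) are \(\RS\), and they are \(\PQD\) for \(b\ge0\).
Conversely, \(C\ge\Pi\) implies \(\beta(C)\ge0\).
Reflection gives the \(\NQD\) case.
\end{proof}

\section{The region for stochastically increasing copulas}\label{sec:si}

By~\eqref{eq:xi}, an upper bound for \(\xi\) follows from a lower bound for \(d\).
We obtain one from two chords of the parabola.
For \(x,t\in[0,1]\),
\begin{equation}\label{eq:chord}
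x(1-x)\ \ge\ (1-t)x-(x-t)_+\ =\ t(1-x)-(t-x)_+,
\end{equation}
with equality only for \(x\in\{0,t,1\}\).
Indeed, the difference between the two sides is \(x(t-x)\) for \(x\le t\) and \((1-x)(x-t)\) for \(x\ge t\).

\begin{lemma}[Two linear bounds]\label{lem:linear}
Let \(C\) be a copula with \(C(\cdot,\frac12)\) concave, and put \(q\coloneqq(1-\beta(C))/2\).
Then \(0\le q\le\frac12\), and there is \(t\in[0,1]\) such that
\begin{equation}\label{eq:linear}
d(\tfrac12-s)\ge\tfrac q2-(1-t)s,
\qquad
d(\tfrac12+s)\ge\tfrac q2-ts
\qquad(0\le s\le\tfrac12).
\end{equation}
A slice for which equality holds takes values in \(\{0,t,1\}\) almost everywhere.
\end{lemma}

\begin{proof}
We have \(C(\frac12,\frac12)=(1-q)/2\), which is at least \(\frac14\) by concavity.
Hence \(0\le q\le\frac12\).
Take \(p\coloneqq h_{1/2}\) nonincreasing and set \(t\coloneqq p(\frac12)\).
Then \(p\ge t\) on the left half of \([0,1]\) and \(p\le t\) on the right half, so
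\[
\int_0^1(p-t)_+\de u=\frac{1-q-t}2,
\qquad
\int_0^1(t-p)_+\de u=\frac{t-q}2.
\]
By~\eqref{eq:slices}, \(h_{1/2-s}\le p\le h_{1/2+s}\).
Integrating the first form of~\eqref{eq:chord} at \(x=h_{1/2-s}(u)\) and the second at \(x=h_{1/2+s}(u)\) therefore yields
\begin{align*}
d(\tfrac12-s)&\ge(1-t)(\tfrac12-s)-\tfrac12(1-q-t),\\
d(\tfrac12+s)&\ge t(\tfrac12-s)-\tfrac12(t-q).
\end{align*}
This is~\eqref{eq:linear}.
Equality in either bound requires equality in~\eqref{eq:chord} for almost every \(u\).
\end{proof}

\emph{The extremal copulas.}
The tent function also describes the right boundary.
For \(b\in[0,1]\), put
\begin{equation}\label{eq:R}
R_b(u,v)\coloneqq\min\Bigl\{u,\ v,\ \frac{u+v-g_{1-b}(v)}2\Bigr\}.
\end{equation}
Replacing \(g_{1-b}(v)\) by \(\frac12(1-b)-|v-\frac12|\) does not change the minimum, and it turns the third entry into \(\frac14(2u+b)+(v-\frac12)_+\).
Thus \(R_b\) is the two-branch copula of \cite[Prop.~5.3]{OR}.

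\begin{proposition}\label{prop:R}
For \(b\in[0,1]\), \(R_b\) is a radially symmetric \(\SI\) copula, and it lies at \((1-\frac34(1-b)^2,b)\).
\end{proposition}

\begin{proof}
Write \(g=g_{1-b}\).
The slice of \(R_b\) at level \(v\) equals \(\frac12\) between \(v-g(v)\) and \(v+g(v)\), equals \(1\) to the left, and equals \(0\) to the right.
Both endpoints are nondecreasing in \(v\), so~\eqref{eq:slices} holds and \(R_b\) is an \(\SI\) copula.
From \(g(1-v)=g(v)\) we get \(R_b(1-u,1-v)=R_b(u,v)+1-u-v\), which is radial symmetry.
Finally, \(R_b(\frac12,\frac12)=(1+b)/4\), and \(d=g/2\) gives \(1-\xi(R_b)=3\int_0^1g\de v=\frac34(1-b)^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:si}]
Let \(C\) be \(\SI\), let \(b=\beta(C)\), and take \(q\) and \(t\) from Lemma~\ref{lem:linear}.
In particular, \(b\ge0\).
The two bounds in~\eqref{eq:linear} add up to \(q-s\), so
\begin{equation}\label{eq:upper}
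1-\xi(C)\ge6\int_0^q\bigl(d(\tfrac12-s)+d(\tfrac12+s)\bigr)\de s
\ge6\int_0^q(q-s)\de s=\tfrac34(1-b)^2.
\end{equation}

Assume equality throughout.
Then \(d(v)=0\) for almost every \(v\) with \(|v-\frac12|>q\), and both bounds in~\eqref{eq:linear} are equalities for almost every \(s\in(0,q)\).
If \(q>0\), let \(s\uparrow q\) along such values.
Since \(d\ge0\), both \(t\) and \(1-t\) are at most \(\frac12\), so \(t=\frac12\).
Whether or not \(q>0\), it follows for almost every \(v\) that \(d(v)=g_{1-b}(v)/2\) and that \(h_v\) takes values in \(\{0,\frac12,1\}\) almost everywhere.
Being nonincreasing, \(h_v\) equals \(\frac12\) on an interval of length \(4d(v)=2g_{1-b}(v)\), with the value \(1\) to its left and \(0\) to its right.
The midpoint of this interval is \(\int_0^1h_v\de u=v\).
These are the slices of \(R_b\), so \(C=R_b\).

Theorem~\ref{thm:main} and~\eqref{eq:upper} place \(\RR^{\SI}\) inside the stated set.
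By Propositions~\ref{prop:L} and~\ref{prop:R} and Lemma~\ref{lem:mix}, the mixtures of \(L_b\) and \(R_b\), \(0\le b\le1\), are \(\SI\) and \(\RS\) and cover that set.
Reflection gives the \(\SD\) case.
\end{proof}

\begin{remark}
The derivation of~\eqref{eq:upper} uses only Lemma~\ref{lem:linear}.
Hence \(\xi(C)\le1-\frac34(1-\beta(C))^2\) for every copula whose median section \(C(\cdot,\frac12)\) is concave.
Monotonicity of the other slices was needed only for uniqueness.
\end{remark}

\section{Concluding remarks}\label{sec:end}

Identity~\eqref{eq:identity} makes the uniqueness in Theorem~\ref{thm:main} quantitative.
Every copula with \(\beta(C)=b\) satisfies
\[
6\int_0^1\!\!\int_0^1(\partial_1C-\partial_1L_b)^2\de u\de v\le\xi(C)-\frac{|b|^3}2.
\]
The constant \(6\) cannot be increased, since for \(C(u,v)=\min\{u,v\}\) we have \(S=1\) almost surely and both sides equal \(\frac12\).

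The regions for exchangeable copulas, and for copulas that are stochastically increasing in both directions, are posed as problems in \cite{OR}.
The arguments above use no condition on the transposed copula and do not settle them.

\end{document}
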